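\documentclass[11pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\scvx}{\texttt{SCvx}}
\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Remarks on the Strong Convergence of Successive Convexification:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the strong convergence theorem of Luo, Elango, and A\c{c}\i kme\c{s}e \cite{luo} for the trajectory optimization algorithm {\scvx}. A single lower bound on the convex model shows that late iterates cannot leave a small ball around a limit point. The proof needs no estimate of the step length, no compact level set, and no Lipschitz continuity of derivatives.
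\end{abstract}

\section{Introduction}

This note simplifies the convergence analysis of {\scvx}, a sequential convex programming method of Mao et al.\ \cite{mao} for discrete-time optimal control. The method moves the constraints into an exact penalty function $J$ \cite{han}. At each iteration it linearizes the problem data and minimizes the resulting convex model of $J$ over a trust region.

The method is said to converge strongly if the whole sequence of iterates has a limit. Luo et al.\ \cite{luo} found a gap in the strong convergence proof of \cite{mao}. They then proved, in their Theorem~4, that the iterates converge whenever one of their limit points is a nondegenerate vertex solution, in the sense recalled in Section~\ref{sec:hyp}. That theorem is our subject.

Trust-region methods of this type go back at least to the work of Zhang et al.\ \cite{zhang85} and Zhang \cite{zhang89}. The proof in \cite{luo}, the simplest earlier one that we know, follows a classical pattern: show that steps taken near the limit point are short, and then use the local behavior of the objective to trap the iterates. Short steps play the same role in the capture theorem \cite[Section~1.2]{bertsekas}, in Mor\'e and Sorensen \cite{more}, and recently in \cite[Theorem~4.3]{rieussec}.

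We do not show that the steps are short. We bound the value of the \emph{model} at the new iterate, and this bound holds however far away that iterate lies. The two calculations behind it are familiar. Subtracting the Lagrange multiplier equation from a penalty function is standard in exact penalty theory \cite{han}, and comparing nearby linearizations is standard in the local analysis of strongly unique minima \cite{cromme,jittorntrum}. Our contribution is to combine them into one inequality (Lemma~\ref{lem}) that replaces all the auxiliary results used in \cite{luo}.

We keep the restrictive requirement that the active gradients span the whole space. Strong convergence without it, a question raised in \cite{luo}, is not addressed here.

\section{Hypotheses and Ingredients in Luo et al.}\label{sec:hyp}

Theorem~4 of \cite{luo} concerns a limit point $\bar z$ of the iterates $z^k$. It assumes that $\{z \mid J(z)\le J(z^0)\}$ is compact, that $J(\bar z)>-\infty$, and that $\bar z$ meets the requirements of \cite[Lemma~4.5]{mao}. The conclusion of that lemma is that, for some $\beta>0$,
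\begin{equation}\label{eq:growth}
J(z)\ge J(\bar z)+\beta\|z-\bar z\| \quad\text{for all $z$ near $\bar z$}.
\end{equation}
Its requirements are the following.
\begin{itemize}
\item The point $\bar z$ is feasible, and its Karush--Kuhn--Tucker (KKT) multipliers are strictly complementary (Assumption~4.1 of \cite{mao}).
\item The active gradients are linearly independent (LICQ, Assumption~3.5), and there are at least as many active inequalities as control variables (Assumption~4.2). With one equation for each state variable, this makes the active gradients a basis; compare \cite[Remark~5]{luo}.
\item The penalty weights exceed the absolute values of the multipliers. This is the exactness condition of \cite[Theorem~3.9]{mao}. We count it as a requirement because \eqref{eq:growth} fails without it (Remark~\ref{rem:necessary}).
\end{itemize}
These conditions imply Assumption~\ref{ass} below, which is all that we assume about $\bar z$. Starting from them, the proof in \cite{luo} uses:
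\begin{itemize}
\item stationarity of limit points \cite[Theorem~3.13]{mao};
\item the growth estimate \eqref{eq:growth} for $J$ \cite[Lemma~4.5]{mao};
\item a growth estimate for the model at $\bar z$ \cite[Lemma~4.6]{mao};
\item a bound on the solutions of subproblems posed near $\bar z$ \cite[Lemma~2 and Theorem~3]{luo};
\item a joint induction on $\|z^k-\bar z\|$ and $J(z^k)-J(\bar z)$.
\end{itemize}
The step bound is needed because \eqref{eq:growth} is local: it can be applied to $z^{k+1}$ only once that point is known to be near $\bar z$. The growth of the model is global, so working with the model removes this difficulty. Of the four auxiliary results we keep only the third, which we prove directly in \eqref{eq:sharp}.

\section{Proof of Strong Convergence}

Let $G=(g_0,\dots,g_m):\R^n\to\R^{m+1}$ be $C^1$, with Jacobian $\nabla G$. The problem is to minimize $g_0$ subject to $g_i=0$ for $i\in E$ and $g_i\le0$ for $i\in I$, where $E$ and $I$ partition $\{1,\dots,m\}$. Given weights $\lambda_i\ge0$, put
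\[
p_i(t)=\begin{cases}\lambda_i|t|, & i\in E,\\ \lambda_i\max(0,t), & i\in I,\end{cases}
\qquad\qquad
\psi(y)=y_0+\sum_{i=1}^m p_i(y_i).
\]
The function $\psi$ is convex and has a global Lipschitz constant $K>0$. The penalized objective, and its model built at $z$ and evaluated at $w$, are
\[
J(z)=\psi(G(z)),\qquad L(z,w)=\psi\big(G(z)+\nabla G(z)(w-z)\big).
\]

At $z^k$, {\scvx} computes a minimizer $w$ of $L(z^k,\cdot)$ over a ball $\|w-z^k\|\le r$. It accepts $w$ as $z^{k+1}$ if the actual decrease $J(z^k)-J(w)$ is at least $\rho_0\in(0,1)$ times the predicted decrease $J(z^k)-L(z^k,w)$. Otherwise it divides $r$ by $\alpha>1$ and tries again. After an acceptance, the radius is reset to a value no smaller than a fixed $r_l>0$. We consider infinite sequences of accepted iterates, since a finite run leaves nothing to prove. The point $w=z^k$ is admissible and $L(z^k,z^k)=J(z^k)$, so
\begin{equation}\label{eq:descent}
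L(z^k,z^{k+1})\le J(z^k)\qquad\text{and}\qquad J(z^{k+1})\le J(z^k).
\end{equation}
The convergence proof uses nothing else about the algorithm.

\begin{assumption}\label{ass}
The point $\bar z$ is feasible, with active set $A=E\cup\{i\in I\mid g_i(\bar z)=0\}$. The gradients $\nabla g_i(\bar z)$, $i\in A$, span $\R^n$, and there are multipliers $\mu_i$ such that
\begin{gather}
\nabla g_0(\bar z)+\sum_{i\in A}\mu_i\nabla g_i(\bar z)=0,\label{eq:kkt}\\
|\mu_i|<\lambda_i\quad(i\in E),\qquad 0<\mu_i<\lambda_i\quad(i\in A\cap I).\label{eq:strict}
\end{gather}
\end{assumption}

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, there are $\gamma,\delta>0$ such that
\[
L(z,w)\ge J(\bar z)+\gamma\|w-\bar z\|\qquad\text{whenever}\quad\|z-\bar z\|\le\min(\delta,\|w-\bar z\|).
\]
\end{lemma}

\begin{proof}
Translate so that $\bar z=0$. By \eqref{eq:strict}, there is $\theta>0$ with $p_i(t)\ge\mu_it+\theta|t|$ for all $t\in\R$ and $i\in A$. Insert this in $L(0,w)$ and discard the inactive penalty terms, which are nonnegative. The linear terms cancel by \eqref{eq:kkt}, and $g_0(0)=J(0)$ by feasibility. Hence
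\begin{equation}\label{eq:sharp}
L(0,w)\ge J(0)+\theta\sum_{i\in A}|\nabla g_i(0)^\top w|\ge J(0)+2\gamma\|w\|\qquad\text{for all }w\in\R^n,
\end{equation}
for some $\gamma>0$, because the spanning condition makes the sum a norm in $w$.

Since $G$ is $C^1$, we can choose $\delta>0$ so that, for $\|z\|\le\delta$,
\[
\|G(z)-G(0)-\nabla G(0)z\|\le\frac{\gamma}{3K}\|z\|,\qquad\|\nabla G(z)-\nabla G(0)\|\le\frac{\gamma}{3K}.
\]
If also $\|z\|\le\|w\|$, then
\begin{equation}\label{eq:perturb}
\begin{aligned}
|L(z,w)-L(0,w)|&\le K\big\|[G(z)-G(0)-\nabla G(0)z]+[\nabla G(z)-\nabla G(0)](w-z)\big\|\\
&\le\frac{\gamma}{3}\big(\|z\|+\|w-z\|\big)\le\gamma\|w\|.
\end{aligned}
\end{equation}
Together, \eqref{eq:sharp} and \eqref{eq:perturb} give the claim.
\end{proof}

By the lemma, a step out of a small ball around $\bar z$ has a model value well above $J(\bar z)$. By \eqref{eq:descent}, no such step can be taken once $J(z^k)$ is close to $J(\bar z)$.

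\begin{theorem}\label{thm}
Let $z^k$ be generated by {\scvx}, or be any sequence satisfying \eqref{eq:descent}. If Assumption~\ref{ass} holds at a limit point $\bar z$ of this sequence, then $z^k\to\bar z$.
\end{theorem}

\begin{proof}
Let $0<\epsilon\le\delta$, and let $B$ be the closed ball of radius $\epsilon$ about $\bar z$. Since $\bar z$ is a limit point and $J$ is continuous, some iterate $z^j\in B$ has $J(z^j)\le J(\bar z)+\gamma\epsilon$. Suppose that a later iterate lies outside $B$, and let $z^{k+1}$ be the first one. Then $\|z^k-\bar z\|\le\epsilon<\|z^{k+1}-\bar z\|$, so Lemma~\ref{lem} and \eqref{eq:descent} give
\[
J(\bar z)+\gamma\epsilon<L(z^k,z^{k+1})\le J(z^k)\le J(z^j)\le J(\bar z)+\gamma\epsilon,
\]
a contradiction. Thus $z^k\in B$ for all $k\ge j$. As $\epsilon$ can be arbitrarily small, $z^k\to\bar z$.
\end{proof}

This proves \cite[Theorem~4]{luo}, without its compactness hypothesis and with linearly dependent active gradients allowed. It also covers any radius rule and any inexact subproblem solver that preserve \eqref{eq:descent}. The remarks below are not used in the proof. They confirm that writing the hypotheses as Assumption~\ref{ass} loses no generality.

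\begin{remark}\label{rem:necessary}
At a feasible point satisfying LICQ, any hypotheses that yield \eqref{eq:growth} imply Assumption~\ref{ass}. Indeed, \eqref{eq:growth} makes the directional derivative
\[
J'(\bar z;v)=\nabla g_0(\bar z)^\top v+\sum_{i\in A}p_i\big(\nabla g_i(\bar z)^\top v\big)
\]
positive for every $v\ne0$. A vector $v$ orthogonal to all active gradients has $J'(\bar z;v)+J'(\bar z;-v)=0$, and so vanishes. The active gradients therefore form a basis, and \eqref{eq:kkt} has a unique solution $\mu$. For the dual basis $(v_i)_{i\in A}$ we get $0<J'(\bar z;\pm v_i)=p_i(\pm1)\mp\mu_i$, which is \eqref{eq:strict}.
\end{remark}

\begin{remark}
Theorem~\ref{thm} also holds for an arbitrary finite convex $\psi$, with \eqref{eq:growth} in place of Assumption~\ref{ass}. Take $\bar z=0$, $\bar y=G(0)$, and $\phi(y)=\psi(\bar y)+\psi'(\bar y;y-\bar y)$. Convexity gives $\phi\le\psi$, and $\phi$ is globally Lipschitz because $\psi'(\bar y;\cdot)$ is finite and sublinear. Since $\psi$ is locally Lipschitz, \eqref{eq:growth} gives
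\[
\phi\big(\bar y+\nabla G(0)w\big)=J(0)+J'(0;w)\ge J(0)+\beta\|w\|\qquad\text{for all }w.
\]
This replaces \eqref{eq:sharp}, with $\gamma=\beta/2$. Estimate \eqref{eq:perturb} then proves Lemma~\ref{lem} for the model built from $\phi$, and hence for the larger model $L$. The proof of the theorem is unchanged.
\end{remark}

\begin{remark}
Strict complementarity presupposes multipliers satisfying \eqref{eq:kkt}. For {\scvx} they also exist automatically at every feasible limit point $\bar z$. For completeness we recall the standard trust-region argument (compare \cite{zhang85} and \cite[Theorem~3.13]{mao}).

Suppose that $\bar z$ does not minimize $L(\bar z,\cdot)$. By convexity and continuity, there are $a>0$ and $v$ with $\|v\|\le1$ such that $J(z)-L(z,z+v)\ge a$ for all $z$ near $\bar z$. By convexity again, the predicted decrease at such $z$ with radius $r$ is at least $a\min(r,1)$. Since $G$ is $C^1$, there is $\bar r\in(0,1]$ such that $|J(w)-L(z,w)|\le(1-\rho_0)a\|w-z\|$ for $z$ near $\bar z$ and $\|w-z\|\le\bar r$. Every trial from such $z$ with $r\le\bar r$ is therefore accepted. So each of the infinitely many iterations $k\ge1$ that start near $\bar z$ lowers $J$ by at least $\rho_0a\min(r_l,\bar r/\alpha)$. This is impossible, because $J(z^k)$ decreases to $J(\bar z)$. Hence $\bar z$ minimizes the convex function $L(\bar z,\cdot)$, and the subdifferential sum rule gives \eqref{eq:kkt}.
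\end{remark}

\end{document}
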